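\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\p}{\partial}
\newcommand{\dy}{\,\mathsf{d}y}
\newcommand{\dx}{\,\mathsf{d}x}
\newcommand{\dt}{\,\mathsf{d}t}
\newcommand{\re}{\operatorname{Re}}

\title{Invisible Interfaces in Homogenization for Elliptic Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cell problem of periodic homogenization maps a microstructure to its corrector. Jumps in the microstructure are expected to leave kinks in the corrector, and these kinks are a main source of error when the map is learned from data. We ask whether a jump must leave any trace at all. For isotropic materials the answer is topological. A piecewise smooth conductivity can jump across a given smooth interface and have a continuously differentiable corrector if and only if each region bounded by the interface contains closed loops in $d$ independent lattice directions. This never happens in the plane, but it does in every dimension $d\ge3$. For every such interface we construct a $C^\infty$ conductivity in which no current crosses the interface, whatever the applied field. The conductivity of each region can then be multiplied by an arbitrary positive constant without changing the corrector, and the homogenized tensor is exactly linear in these constants. Consequently, every compact set of positive definite matrices is the set of homogenized tensors of a family of piecewise smooth isotropic materials that all have the same smooth corrector.
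\end{abstract}

\section{Introduction}

Homogenization replaces a finely structured conductor by a uniform one. The two are linked by the corrector, which describes the local electric field for all applied fields at once. Bhattacharya, Kovachki, Rajan, Stuart and Trautner \cite{BKRST} study the map from microstructure to corrector as an object to be learned. Their focus is on discontinuous materials, whose correctors are rough. They prove that the map is stable in integral norms, and they observe that the error of a trained neural operator concentrates on material interfaces.

The goal of this paper is to determine which interfaces are necessarily visible in the corrector. For an isotropic material, an interface can go unseen only if the current is tangent to it at every point and for every applied field. This is a strongly overdetermined requirement: the Neumann problems on the two sides of the interface must have the same Dirichlet data, for $d$ independent loads. We show that the only obstruction is topological.

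Subsection \ref{ssec:PF} fixes notation and lists our contributions. Subsection \ref{ssec:LR} reviews earlier work, and Subsection \ref{ssec:TR} states the two results on boundary values from which the main theorems follow.

\subsection{Problem Formulation}\label{ssec:PF}

Let $\Td=\Rd/\mathbb{Z}^d$, and let $a:\Td\to\R$ be measurable and bounded between two positive constants. The corrector $\chi\in H^1(\Td;\Rd)$ is the mean-zero solution of the cell problem
\begin{equation}\label{eq:cell}
\int_{\Td}a\nabla u:\nabla\varphi\dy=0\quad\text{for all }\varphi\in H^1(\Td;\Rd),\qquad u=y+\chi .
\end{equation}
The potential $u$ is multivalued on the torus, but $\nabla u=I+\nabla\chi$ is single-valued. As in \cite{BKRST}, we write
\[
G(a)=\chi,\qquad F(a)=\int_{\Td}a\,\nabla u\,\nabla u^T\dy
\]
for the corrector and the homogenized tensor. Our question concerns scalar coefficients. For matrix coefficients it has a trivial answer, since every divergence-free matrix field has corrector zero.

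\begin{definition}
The \emph{periods} of a connected open set $\Omega\subset\Td$ are the vectors $\int_\gamma \mathsf{d}y\in\mathbb{Z}^d$, where $\gamma$ is a closed curve in $\Omega$. We call $\Omega$ \emph{spanning} if its periods span $\Rd$.
\end{definition}

An \emph{interface} is the nonempty boundary $\Sigma$ of a smooth open subset of $\Td$. Its \emph{regions} are the connected components $\Omega_0,\dots,\Omega_m$ of $\Td\setminus\Sigma$. Each component of $\Sigma$ lies between two different regions. Smooth always means $C^\infty$. We make the following contributions.

\begin{enumerate}
\item We prove that an interface can be hidden from the corrector exactly when all of its regions are spanning.
\item We show that, for $d\ge3$, the fibers of $G$ on piecewise smooth isotropic materials contain cones of arbitrarily large dimension, and that the image of one fiber under $F$ can contain any compact set of positive definite matrices.
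\item We prove an exact controllability result. On a spanning domain, the boundary values of the insulated cell problem can be prescribed arbitrarily within an open dense set by the choice of one smooth scalar coefficient.
\end{enumerate}

Section \ref{sec:M} gives examples of interfaces, and Section \ref{sec:main} states the main theorems. The proofs are in Appendices \ref{app:A}, \ref{app:B} and \ref{app:C}.

\subsection{Literature Review}\label{ssec:LR}

The stability estimates of \cite{BKRST} bound a difference of correctors by a difference of coefficients. The reverse direction is an inverse problem with interior data, for which uniqueness is known when the fields are nondegenerate. Bal and Uhlmann \cite{BU} treat regular coefficients. Ammari, Bretin, Millien and Seppecher \cite[Theorem 3]{ABMS}, working in elasticity, allow jumps. They show that $\nabla\cdot(\mu S)=0$ determines the scalar $\mu$ up to a factor when the strain $S$ is piecewise regular and $|\det S|$ is bounded below. Briane, Milton and Treibergs \cite{BMT} ask which periodic fields are produced by some conductivity. Statistical inversion from homogenized data is studied in \cite{VGBS}.

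Nondegeneracy of the field in \eqref{eq:cell} depends on the dimension. Alessandrini and Nesi \cite{AN} proved that $\det\nabla u>0$ almost everywhere when $d=2$. The work closest to ours is that of Briane, Milton and Nesi \cite{BMN}, who used interlocking rings to make this determinant change sign when $d=3$. See also \cite{Ancona,ABD} for critical points. These examples show that the hypothesis of the uniqueness theorems can fail, but they do not produce two materials with the same corrector. We show that the conclusion fails as well. For this, $\nabla u$ must be singular on a whole closed surface, and its kernel must contain the normal exactly.

Other forms of invisibility are known. A neutral inclusion \cite[Chapter 7]{Milton} leaves the field outside it unchanged, but alters the field inside. The preprint \cite{OAI} constructs distinct bounded measurable scalar conductivities on a three-dimensional ball with equal Dirichlet-to-Neumann maps. In our examples the fields agree everywhere and the materials are piecewise smooth. Interpenetrating phases of the kind we use appear in optimal design \cite{THD}.

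Our proofs borrow three ideas. The first is that highly conducting fibers can pass one another in three dimensions and so connect distant points; see Camar-Eddine and Seppecher \cite{CES}, as well as \cite{BMN,ABD}. The second is to solve a generic underdetermined linear equation by differentiating its adjoint, as in Gromov \cite[Section 2.3.8]{Gromov}. The third is Nash--Moser iteration with an approximate right inverse \cite{Zehnder,Hamilton}.

\subsection{Control of Boundary Values}\label{ssec:TR}

Let $\Omega\subset\Td$ be a smooth connected open set with nonempty boundary $\Gamma$. For a positive coefficient $a$ on $\Omega$, the insulated cell problem is to find $\chi\in H^1(\Omega;\Rd)$ such that
\begin{equation}\label{eq:neumann}
\int_\Omega a\nabla u:\nabla\varphi\dy=0\quad\text{for all }\varphi\in H^1(\Omega;\Rd),\qquad u=y+\chi .
\end{equation}
The solution is unique up to a constant. Let $X=C^\infty(\Gamma;\Rd)/\Rd$ with the $C^\infty$ topology; we identify $X$ with the functions of mean zero on $\Gamma$. Define
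\[
T(a)=\chi|_\Gamma \ \text{ modulo constants},\qquad F_\Omega(a)=\int_\Omega a\,\nabla u\,\nabla u^T\dy .
\]
Let $\A$ be the set of smooth positive functions on $\overline\Omega$ that equal $1$ near $\Gamma$.

The first result says that any boundary values can be approximated. At the same time, the domain can be made to conduct mainly in one chosen direction.

\begin{proposition}\label{prop:approx}
Let $d\ge3$, let $\Omega$ be spanning, and let $\ell\ne0$ be a period of $\Omega$. For every nonempty open set $U\subset X$ and every $\eta>0$ there exists $a\in\A$ such that
\[
T(a)\in U,\qquad \Bigl|\frac{F_\Omega(a)}{\operatorname{tr}F_\Omega(a)}-\frac{\ell\otimes\ell}{|\ell|^2}\Bigr|<\eta .
\]
\end{proposition}

This is not enough to match the two sides of an interface, because two dense sets need not meet. The second result supplies exact values.

\begin{proposition}\label{prop:exact}
Let $d\ge3$ and let $\Omega$ be spanning. There is an open dense set $U_\Omega\subset X$ such that every $h\in U_\Omega$ equals $T(a)$ for some positive $a\in C^\infty(\overline\Omega)$ with $a-1$ vanishing to infinite order on $\Gamma$.
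\end{proposition}

\section{Microstructures}\label{sec:M}

We describe three classes of geometries. The first fails the spanning condition and the other two satisfy it.

\paragraph{Inclusions and Planar Materials}
A simply connected inclusion or grain has no nonzero period. In $\mathbb{T}^2$, two closed curves with independent periods must intersect, so two disjoint regions cannot both be spanning. Thus the star, square and Voronoi geometries of \cite{BKRST} all contain a region that is not spanning.

\paragraph{Bicontinuous Materials}
The surface $\cos2\pi y_1+\cos2\pi y_2+\cos2\pi y_3=0$ divides $\mathbb{T}^3$ into two regions. One contains the three coordinate circles through the origin, and the other contains those through $(\frac12,\frac12,\frac12)$. Both are spanning. The same holds for the Schwarz primitive minimal surface.

\paragraph{Interlaced Frames}
Let $d\ge3$. For $\tau\in[0,1)$, let the frame $Y_\tau$ be the union of the $d$ coordinate circles through $(\tau,\dots,\tau)$. A point of $Y_\tau$ has at least $d-1$ coordinates equal to $\tau$, so different frames are disjoint. Let $\Omega_1,\dots,\Omega_m$ be thin smooth regular neighborhoods of $m$ frames. Their exterior $\Omega_0$ is connected and contains a further frame. All $m+1$ regions have period lattice $\mathbb{Z}^d$.

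\section{Main Theorems}\label{sec:main}

The first theorem characterizes the interfaces that can be hidden. A coefficient is called piecewise smooth if its restriction to each region extends to a smooth positive function on the closure of that region.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and let $\Sigma\subset\Td$ be an interface with regions $\Omega_0,\dots,\Omega_m$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is a piecewise smooth scalar coefficient that jumps at every point of $\Sigma$ and whose corrector belongs to $C^1(\Td;\Rd)$.
\item[(ii)] Every region is spanning.
\item[(iii)] There is a positive $a\in C^\infty(\Td)$ such that, for all $\rho_0,\dots,\rho_m>0$, the coefficient $a_\rho=\sum_j\rho_j\,a\,\mathbf 1_{\Omega_j}$ satisfies
\begin{equation}\label{eq:main}
G(a_\rho)=G(a)\in C^\infty(\Td;\Rd),\qquad F(a_\rho)=\sum_{j=0}^m\rho_jF_{\Omega_j}(a).
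\end{equation}
\end{enumerate}
\end{theorem}

For the bicontinuous surface of Section \ref{sec:M}, the theorem gives a smooth material and a material with an arbitrarily large jump that have the same corrector. The two regions are in perfect electrical contact, yet they act as separate conductors in parallel, in every direction.

The map $G$ always forgets a constant factor. One might still expect the corrector to determine the homogenized tensor up to that factor. The second theorem shows that it can be arbitrarily far from doing so.

\begin{theorem}\label{thm:tensor}
Let $d\ge3$ and let $\mathcal K$ be a nonempty compact set of symmetric positive definite $d\times d$ matrices. There exist $\chi\in C^\infty(\Td;\Rd)$, constants $0<\alpha\le\beta$, and a set $\mathcal M$ of piecewise smooth scalar coefficients with values in $[\alpha,\beta]$, bounded in $\mathsf{BV}$, such that
\[
G(\mathcal M)=\{\chi\},\qquad F(\mathcal M)=\mathcal K .
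\]
\end{theorem}

Such sets lie in the class for which \cite{BKRST} proves universal approximation. Hence, for $d\ge3$ and large contrast, the stability estimates of that paper have no converse on this class, even for isotropic materials and modulo scaling. Both theorems are proved in Appendix \ref{app:C}.

\section{Conclusions}

We have shown that the periods of the regions decide whether a jump in an isotropic conductivity must show in the corrector. In the plane it always must. From dimension three on, any interface between spanning regions can be hidden exactly, and the corrector then determines neither the material nor its effective anisotropy.

The construction uses high contrast, and we give no bound on how much is needed. The coefficient also varies within each region. We do not know whether there are examples that are constant on finitely many smooth regions, or whether two smooth scalar coefficients with the same corrector must be proportional. The corresponding question for elasticity is also left open.

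\begin{thebibliography}{99}\small
\bibitem{ABD} G. S. Alberti, G. Bal, and M. Di Cristo, \emph{Critical points for elliptic equations with prescribed boundary conditions}, Arch. Ration. Mech. Anal., 226 (2017).
\bibitem{AN} G. Alessandrini and V. Nesi, \emph{Univalent $\sigma$-harmonic mappings}, Arch. Ration. Mech. Anal., 158 (2001).
\bibitem{ABMS} H. Ammari, E. Bretin, P. Millien, and L. Seppecher, \emph{A direct linear inversion for discontinuous elastic parameters recovery from internal displacement information only}, arXiv:1806.03147.
\bibitem{Ancona} A. Ancona, \emph{Some results and examples about the behavior of harmonic functions and Green's functions with respect to second order elliptic operators}, Nagoya Math. J., 165 (2002).
\bibitem{BU} G. Bal and G. Uhlmann, \emph{Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions}, Comm. Pure Appl. Math., 66 (2013).
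\bibitem{BKRST} K. Bhattacharya, N. B. Kovachki, A. Rajan, A. M. Stuart, and M. Trautner, \emph{Learning homogenization for elliptic operators}, arXiv:2306.12006.
\bibitem{BMN} M. Briane, G. W. Milton, and V. Nesi, \emph{Change of sign of the corrector's determinant for homogenization in three-dimensional conductivity}, Arch. Ration. Mech. Anal., 173 (2004).
\bibitem{BMT} M. Briane, G. W. Milton, and A. Treibergs, \emph{Which electric fields are realizable in conducting materials?}, arXiv:1301.1613.
\bibitem{CES} M. Camar-Eddine and P. Seppecher, \emph{Closure of the set of diffusion functionals with respect to the Mosco-convergence}, Math. Models Methods Appl. Sci., 12 (2002).
\bibitem{Gromov} M. Gromov, \emph{Partial Differential Relations}, Springer, 1986.
\bibitem{Hamilton} R. S. Hamilton, \emph{The inverse function theorem of Nash and Moser}, Bull. Amer. Math. Soc., 7 (1982).
\bibitem{Milton} G. W. Milton, \emph{The Theory of Composites}, Cambridge University Press, 2002.
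\bibitem{OAI} OpenAI, \emph{Nonuniqueness for bounded measurable scalar conductivities in three dimensions}, preprint, github.com/openai/math, 2026.
\bibitem{Stein} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.
\bibitem{THD} S. Torquato, S. Hyun, and A. Donev, \emph{Multifunctional composites: optimizing microstructures for simultaneous transport of heat and electricity}, Phys. Rev. Lett., 89 (2002), 266601.
\bibitem{VGBS} A. Vadeboncoeur, M. Girolami, K. Bhattacharya, and A. M. Stuart, \emph{Distributional inverse homogenization}, arXiv:2604.14083.
\bibitem{Zehnder} E. Zehnder, \emph{Generalized implicit function theorems with applications to some small divisor problems, I}, Comm. Pure Appl. Math., 28 (1975).
\end{thebibliography}

\appendix
\section*{Appendices}

\section{Proof of Approximate Control}\label{app:A}

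In this appendix and the next, $d\ge3$ and $\Omega$ is spanning. Let $n$ be the outward unit normal on $\Gamma$. Near $\Gamma$ we use coordinates $(x,t)\in\Gamma\times[0,t_0]$, where $t$ is the distance to $\Gamma$ and $x$ is the nearest point. A \emph{screen} is a smooth graph $S=\{t=\tau(x)\}$ with $0<\tau<t_0$. Its collar is $\mathcal C=\{0<t<\tau(x)\}$.

Let $\mathcal H$ be the affine space of smooth harmonic maps $\chi_*:\{0\le t\le t_0\}\to\Rd$ with $\p_n(y+\chi_*)=0$ on $\Gamma$. Its elements are obtained by prescribing arbitrary smooth Dirichlet data on $\{t=t_0\}$. We begin with a Runge property.

\begin{lemma}\label{lem:runge}
The traces on $\Gamma$ of the elements of $\mathcal H$ are dense in $X$.
\end{lemma}

\begin{proof}
We argue componentwise. Suppose a distribution $g$ on $\Gamma$ annihilates the traces of all smooth harmonic functions on $\{0\le t\le t_0\}$ with zero normal derivative on $\Gamma$. Let $\phi$ be harmonic with $\p_n\phi=g$ on $\Gamma$ and $\phi=0$ on $\{t=t_0\}$. Green's formula gives $\p_t\phi=0$ on $\{t=t_0\}$. By uniqueness in the Cauchy problem, $\phi=0$, so $g=0$. The Hahn--Banach theorem gives the result.
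\end{proof}

We use the following standard description of high-contrast limits.

\begin{lemma}\label{lem:stiff}
Let $q_0,q_1$ be continuous nonnegative quadratic polynomials on a Hilbert space. Suppose that $q_0$ is coercive and that $q_1$ attains its minimum. Let $v_M$ minimize $q_0+Mq_1$, and let $v$ minimize $q_0$ among the minimizers of $q_1$. Then, as $M\to\infty$, $v_M\to v$ strongly and $M(q_1(v_M)-\min q_1)\to0$.
\end{lemma}

\begin{proof}
We have $q_0(v_M)+M(q_1(v_M)-\min q_1)\le q_0(v)$. Hence $v_M$ is bounded, and by lower semicontinuity its only weak limit point is $v$. The same inequality then gives $q_0(v_M)\to q_0(v)$, which implies both claims.
\end{proof}

The next lemma is the only place where the spanning condition is used in the construction. We cover a screen with highly conducting plates and join consecutive plates by several wires that wind around the torus in different ways. Under the applied field each bundle of wires acts as a battery, and its voltage can be tuned freely.

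For $a\ge1$ define
\[
\pi_S(a)=\sup\Bigl\{\inf_{z\in\Rd}\|\phi-z\|_{L^2(S)}:\ \phi\in H^1(\Omega;\Rd),\ \int_\Omega a|\nabla\phi|^2\le1\Bigr\}.
\]

\begin{lemma}\label{lem:cage}
Let $S$ be a screen, let $\chi_*\in\mathcal H$, and let $\ell\neq0$ be a period of $\Omega$. There is a sequence $a_\nu\in\A$, with $a_\nu\ge1$ in $\Omega$ and $a_\nu=1$ in $\mathcal C$, such that
\[
T(a_\nu)\to\chi_*|_\Gamma\ \text{ in }X,\qquad \pi_S(a_\nu)\to0,\qquad \frac{F_\Omega(a_\nu)}{\operatorname{tr}F_\Omega(a_\nu)}\to\frac{\ell\otimes\ell}{|\ell|^2}.
\]
\end{lemma}

\begin{proof}
If $a=1$ in $\mathcal C$ and $\chi$ solves \eqref{eq:neumann}, then $\chi-\chi_*$ is harmonic in $\mathcal C$ with zero normal derivative on $\Gamma$. Its values on $\Gamma$ are obtained from those on $S$ by an operator with smooth kernel. For the first limit it therefore suffices to make $\chi-\chi_*$ small in $L^2(S)$. Fix $\eta>0$.

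\emph{Geometry.} Triangulate $S$, and thicken each simplex to a thin prism on the side away from $\Gamma$. Call these prisms the plates $E_1,\dots,E_J$. We take them of diameter at most $\eta$, and we fix a point $x_j\in S$ in the interior of the base of $E_j$. The part $\Omega'$ of $\Omega$ behind the plates is connected and has the same periods as $\Omega$.

Consider paths $\gamma$ that go from $x_j$ through $E_j$, then through $\Omega'$, then through $E_{j+1}$ to $x_{j+1}$. Their displacements $\ell_\gamma=\int_\gamma\mathsf{d}y$ fill a coset of the period lattice. This lattice has full rank, so the convex hull of the coset is $\Rd$. Hence, for each $j<J$, there are a finite set $\mathcal P_j$ of such paths and numbers $c_\gamma>0$ with
\begin{equation}\label{eq:battery}
\sum_{\gamma\in\mathcal P_j}c_\gamma=1,\qquad\sum_{\gamma\in\mathcal P_j}c_\gamma\ell_\gamma=\chi_*(x_j)-\chi_*(x_{j+1}).
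\end{equation}
Add one loop from $x_1$ to itself with displacement $\ell$ and a weight $c_0>0$ to be chosen. Since $d\ge3$, general position makes the parts of these paths in $\Omega'$ embedded and pairwise disjoint, with distinct endpoints at which they meet the plates perpendicularly. Thicken them to thin tubes with disjoint closures.

Keeping the tubes fixed, shrink the plates laterally so that their closures are disjoint. Let $S_0\subset S$ be the part left uncovered; its area can be made as small as we wish. The plates and tubes form a connected Lipschitz domain $W$.

\emph{The problem on $W$.} In each tube let $w_\gamma$ minimize the Dirichlet integral with values $0$ and $1$ at the two ends. Then $0\le w_\gamma\le1$. Let $a_W$ equal $c_\gamma/\int|\nabla w_\gamma|^2$ in that tube, and $1+M$ in the plates. By Lemma \ref{lem:stiff}, as $M\to\infty$ the solution of \eqref{eq:neumann} on $W$ converges in $H^1(W)/\Rd$ to a limit $\chi_W$ whose potential is constant on each plate. Thus $\chi_W=z_j-(y-x_j)$ on $E_j$ for some $z_j\in\Rd$. In a tube of $\mathcal P_j$ the potential is a constant plus $D_\gamma w_\gamma$, where $D_\gamma=\ell_\gamma+z_{j+1}-z_j$. The $z_j$ minimize
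\[
c_0|\ell|^2+\sum_{j<J}\sum_{\gamma\in\mathcal P_j}c_\gamma|\ell_\gamma+z_{j+1}-z_j|^2 .
\]
By \eqref{eq:battery}, we may take $z_j=\chi_*(x_j)$. Lemma \ref{lem:stiff} also gives
\[
F_W(a_W)\to c_0\,\ell\otimes\ell+\sum_{j<J}\sum_{\gamma\in\mathcal P_j}c_\gamma D_\gamma\otimes D_\gamma .
\]
Fix $c_0$ so large that this matrix, divided by its trace, is within $\eta$ of $\ell\otimes\ell/|\ell|^2$. Note that $\chi_W$ is bounded independently of $S_0$.

\emph{The problem on $\Omega$.} Put $a=1+M'a_W\mathbf 1_W$. By Lemma \ref{lem:stiff}, as $M'\to\infty$ we have $F_\Omega(a)/M'\to F_W(a_W)$, and the solution of \eqref{eq:neumann} converges to the extension of the solution on $W$ that minimizes $\int_\Omega|\nabla u|^2$. Since $W$ is Lipschitz, this extension depends continuously on its data in $H^1(W)$. Letting $M\to\infty$ next, we obtain the minimizing extension $\chi_\infty$ of $\chi_W$.

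Let $\chi_1$ solve \eqref{eq:neumann} with coefficient $1$. Each component of $\chi_\infty-\chi_1$ minimizes the Dirichlet integral given its values on $W$. By truncation, $|\chi_\infty|\le C_\eta$, with $C_\eta$ independent of $S_0$. Therefore
\[
\|\chi_\infty-\chi_*\|_{L^2(S)}\le C\eta+C_\eta|S_0|^{1/2}.
\]

To estimate $\pi_S$, consider functions with mean zero on $S$ and $\int a|\nabla\phi|^2\le1$. They are bounded in $H^1(\Omega)$ by a constant depending only on $\Omega$ and $S$. Their traces are thus bounded in $L^r(S)$ for some $r>2$ and precompact in $L^2(S)$. Any weak limit as $M'\to\infty$ is constant on $W$, hence on $S\setminus S_0$. If $|S_0|\le|S|/2$, H\"older's inequality gives
\[
\limsup_{M'\to\infty}\pi_S(a)\le C|S_0|^{1/2-1/r}.
\]
Choose $S_0$ small, then $M$ large, then $M'$ large. Then $\|\chi-\chi_*\|_{L^2(S)}$, $\pi_S(a)$ and the error in the normalized tensor are all at most $C\eta$, with $C$ independent of $\eta$.

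\emph{Smoothing.} Take smooth $a^k$ with $1\le a^k\le\sup a$, equal to $1$ in $\mathcal C$, that converge to $a$ almost everywhere. The solutions satisfy $\|\nabla u^k-\nabla u\|_{L^2}\le\|(a^k-a)\nabla u\|_{L^2}\to0$, as in the $L^2$ continuity argument of \cite{BKRST}. So their traces on $S$ and the tensors converge. Weak lower semicontinuity of the energy and compactness of the trace give $\limsup\pi_S(a^k)\le\pi_S(a)$. Since $\eta$ was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
By Lemma \ref{lem:runge} there is $\chi_*\in\mathcal H$ with trace in $U$. Apply Lemma \ref{lem:cage} with any screen.
\end{proof}

\section{Proof of Exact Control}\label{app:B}

For $a\in\A$ and $g\in X$, let $\phi$ solve $\nabla\cdot(a\nabla\phi)=0$ in $\Omega$ with $\p_n\phi=g$. Write $N_ag\in X$ for its trace. The operator $N_a$ is symmetric for the $L^2(\Gamma)$ inner product $\langle\cdot,\cdot\rangle$. Differentiating \eqref{eq:neumann} in a direction $c\in C_c^\infty(\Omega)$ and testing with $\phi$ gives
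\begin{equation}\label{eq:DT}
\langle DT(a)c,g\rangle=-\int_\Omega c\,\nabla u:\nabla\phi\dy .
\end{equation}
To solve $DT(a)c=e$, we must therefore recover the $d$ components of $g$ from the single function $\nabla u:\nabla\phi$. We do this by differentiating it. Put
\[
P_k=\nabla^ku:\nabla^k\phi=\sum_{l,j_1,\dots,j_k}\p_{j_1}\cdots\p_{j_k}u^l\;\p_{j_1}\cdots\p_{j_k}\phi^l .
\]
Where $a=1$, both $u$ and $\phi$ are harmonic, and so
\begin{equation}\label{eq:prolong}
\Delta P_k=2P_{k+1}.
\end{equation}

\subsection{An Elliptic System on the Boundary}

On $\Gamma$, every derivative of order $k$ of a harmonic function is given by fixed tangential differential operators, of orders $k$ and $k-1$, applied to its Dirichlet and Neumann data. The same formulas assign a formal harmonic Taylor series along $\Gamma$ to any smooth Cauchy data.

Set $K=4d$. For $h\in X$, let $u$ be the formal harmonic function with data $(y+h,0)$. For a pair $\Phi=(f,g)$ of smooth $\Rd$-valued functions on $\Gamma$, let $\phi$ be the one with data $\Phi$. Define
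\[
\D_h\Phi=\bigl(\p_t^lP_k|_\Gamma\bigr)_{1\le k\le K,\ l\in\{0,1\}} .
\]
This is a differential operator on $\Gamma$ whose coefficients are affine in finitely many derivatives of $h$. Its $(k,l)$ component has order $k+l$ in $f$ and $k+l-1$ in $g$.

We call $h$ \emph{nondegenerate} if, for every $x\in\Gamma$ and every unit tangent vector $\xi$ at $x$, the vectors
\[
v_k(x,\xi)=\nabla^ku(x)[\xi-in,\dots,\xi-in],\qquad 1\le k\le K,
\]
span $\mathbb C^d$.

\begin{lemma}\label{lem:generic}
The nondegenerate elements form an open dense subset of $X$.
\end{lemma}

\begin{proof}
Openness follows from compactness of the unit tangent bundle. For density, let $\mathcal Y$ be the manifold of triples $(x,\xi,\theta)$ with $\theta\in\mathbb C^d$, $|\theta|=1$ and $\re\theta\ne0$. Its dimension is $4d-4<K$. If $h$ is degenerate, some unit $\theta$ satisfies $\theta\cdot v_k(x,\xi)=0$ for all $k$. Replacing $\theta$ by $i\theta$ if necessary, we see that
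\[
\Theta_h:\mathcal Y\to\R^K,\qquad\Theta_h(x,\xi,\theta)=\bigl(\re(\theta\cdot v_k(x,\xi))\bigr)_k
\]
has a zero.

At each point of $\mathcal Y$, the affine map $h\mapsto\Theta_h$ is onto $\R^K$. To see this, put $z=y-x$ and add to $h$ a function equal to $(\xi\cdot z)^k\re\theta$ near $x$. The Taylor series of $u$ at $x$ changes by
\[
\re\bigl[(\xi\cdot z+i\,n(x)\cdot z)^k\bigr]\re\theta+O(|z|^{k+1}).
\]
The components of $\Theta_h$ of index less than $k$ are unchanged, and the $k$th changes by $2^{k-1}k!\,|\re\theta|^2\neq0$. These $K$ variations form an invertible triangular system.

Let $V$ be a finite-dimensional space of smooth $\Rd$-valued functions on $\Gamma$ that realizes every $K$-jet at every point. For fixed $h$, the map $(w,x,\xi,\theta)\mapsto\Theta_{h+w}(x,\xi,\theta)$ is a submersion on $V\times\mathcal Y$. By parametric transversality, $0$ is a regular value of $\Theta_{h+w}$ for almost every $w\in V$. As $\dim\mathcal Y<K$, this means that $\Theta_{h+w}$ has no zero.
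\end{proof}

Let $\mathcal W$ act on the $(k,l)$ component by $(1-\Delta_\Gamma)^{K+1-k-l}$, and put $L_h=\D_h^*\mathcal W\D_h$.

\begin{lemma}\label{lem:elliptic}
Let $h$ be nondegenerate. Then $L_h$ is elliptic in the sense of Douglis and Nirenberg, and
\begin{equation}\label{eq:garding}
\|\Phi\|^2_{H^{K+1}\times H^K}\le C\bigl(\langle L_h\Phi,\Phi\rangle+\|\Phi\|_{L^2}^2\bigr),
\end{equation}
with $C$ uniform in a neighborhood of $h$. The space $\ker\D_h=\ker L_h$ is finite-dimensional and consists of smooth pairs.
\end{lemma}

\begin{proof}
The principal symbol of $\D_h$ at a unit covector $\xi$ is found by freezing coefficients and taking
\[
\phi(z)=e^{i\xi\cdot z}\bigl(\theta_+e^{n\cdot z}+\theta_-e^{-n\cdot z}\bigr),\qquad (f,g)=(\theta_++\theta_-,\ \theta_+-\theta_-).
\]
Since $i\xi\pm n=\pm i(\pm\xi-in)$, the $(k,0)$ and $(k,1)$ components of the symbol are $\sigma_++\sigma_-$ and $\sigma_--\sigma_+$, where $\sigma_\pm=(\pm i)^k\theta_\pm\cdot v_k(x,\pm\xi)$. If all components vanish, nondegeneracy gives $\theta_+=\theta_-=0$. So the symbol of $\D_h$ is injective, and that of $L_h$ is positive definite. The claims follow from G\aa rding's inequality and elliptic regularity.
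\end{proof}

\subsection{Removing the Kernel}

For $a\in\A$ and $g\in X$ define
\[
B_ag=\D_{T(a)}(N_ag,g).
\]
This is the collection of boundary values $\p_t^lP_k|_\Gamma$ for the actual solutions $u$ and $\phi$ in \eqref{eq:DT}. We call $a$ \emph{regular} if $T(a)$ is nondegenerate and $B_a$ is injective on $X$.

\begin{lemma}\label{lem:regular}
The traces $T(a)$ of regular coefficients are dense in $X$.
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:runge} and \ref{lem:generic}, it suffices to approximate a nondegenerate $h=\chi_*|_\Gamma$ with $\chi_*\in\mathcal H$.

Let $\mathcal N$ consist of those elements of $\ker\D_h$ that are the Cauchy data of a harmonic function in some one-sided neighborhood of $\Gamma$. This space is finite-dimensional, so we may regard it as a space of harmonic functions on one set $\{0<t<t_1\}$ with $t_1<t_0$. There are finitely many points of this set such that only the zero element of $\mathcal N$ vanishes at all of them. This property survives a small displacement of the points, so we may assume that they have distinct projections on $\Gamma$. Choose a screen $S\subset\{t<t_1\}$ through them. Then no nonzero element of $\mathcal N$ vanishes on $S$.

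Let $a_\nu$ be given by Lemma \ref{lem:cage} for this screen. For large $\nu$ the trace $T(a_\nu)$ is nondegenerate. Suppose that, along a subsequence, $B_{a_\nu}g_\nu=0$ with $\|g_\nu\|_{L^2}=1$. Let $\phi_\nu$ be the corresponding Neumann solution with mean zero on $S$. Then
\[
\|\nabla\phi_\nu\|_{L^2}^2\le\int_\Omega a_\nu|\nabla\phi_\nu|^2=\langle g_\nu,\phi_\nu\rangle\le C\|\nabla\phi_\nu\|_{L^2}.
\]
So the energies are bounded and $\phi_\nu$ is bounded in $H^1(\Omega)$. Since $\pi_S(a_\nu)\to0$, we have $\phi_\nu\to0$ in $L^2(S)$.

The Cauchy data of $\phi_\nu$ lie in $\ker\D_{T(a_\nu)}$ and are bounded in $L^2$. By \eqref{eq:garding}, a subsequence converges in $L^2$ to a pair $(f,g)\in\ker\D_h$ with $\|g\|_{L^2}=1$. A weak limit of $\phi_\nu$ is harmonic in $\mathcal C$, has these smooth Cauchy data, and vanishes on $S$. By unique continuation it agrees in $\mathcal C$ with a nonzero element of $\mathcal N$. This contradicts the choice of $S$. Hence $a_\nu$ is regular for all large $\nu$.
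\end{proof}

\subsection{The Linearized Problem}

Fix a regular $a_0$, and put $h_0=T(a_0)$. We write $|\cdot|_s$ for the $C^s$ norm on $\overline\Omega$ or $\Gamma$, and we consider
\begin{equation}\label{eq:nbhd}
a=a_0+b,\qquad b\in C_c^\infty(\Omega),\qquad|b|_p\le\kappa .
\end{equation}
In this subsection the integer $p$ is increased, and $\kappa>0$ is decreased, finitely many times. Neither depends on $s$. Constants may depend on $a_0$ and $\Omega$.

Let $\Phi_1,\dots,\Phi_r$ be an $L^2$-orthonormal basis of $\ker L_{h_0}$, and let $\Pi$ be the projection onto this space. Then $L_{h_0}+\Pi$ is coercive on $H^{K+1}\times H^K$. By Schauder estimates, $T(a)-h_0$ is $O(|b|_p)$ in any fixed $C^j$ norm once $p$ is large. Hence $L_{T(a)}+\Pi$ is uniformly coercive under \eqref{eq:nbhd}.

Call a family of linear operators $E_a$ \emph{tame} if
\begin{equation}\label{eq:tame}
|E_ae|_s\le C_s\bigl(|e|_{s+p}+|b|_{s+p}|e|_p\bigr)\qquad\text{for all }s\ge0 .
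\end{equation}
We use the classical estimates for uniformly coercive elliptic problems, obtained by differentiating the equation and interpolating \cite[Part II, Sections 2.2 and 3.3]{Hamilton}. They give
\[
|\nabla u|_s\le C_s(1+|b|_{s+p}),
\]
and they show that $N_a$ and $(L_{T(a)}+\Pi)^{-1}$ are tame. By the product rule and interpolation, $\D_{T(a)}$ and its adjoint are tame. Compositions of tame families are tame.

\begin{lemma}\label{lem:right}
There is a tame family $R_a$ such that $B_a^*R_ae=e$ for all $e\in X$.
\end{lemma}

\begin{proof}
For a pair $(f,g)$, let $J_a(f,g)=N_af+g$, after subtracting the means of $f$ and $g$. Then $B_a^*=J_a\D_{T(a)}^*$. Put
\[
R'_ae=\mathcal W\D_{T(a)}(L_{T(a)}+\Pi)^{-1}(0,e),
\]
and let $\omega_j(a)$ be the second component of $(L_{T(a)}+\Pi)^{-1}\Phi_j$. By symmetry of $L_{T(a)}+\Pi$,
\[
B_a^*R'_ae=e-\sum_j\langle e,\omega_j(a)\rangle J_a\Phi_j .
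\]

The image under $B_{a_0}^*$ of the smooth functions thus contains every $e\in X$ orthogonal to the finitely many $\omega_j(a_0)$. If this image were not all of $X$, it would be orthogonal to a nonzero linear combination $g\in X$ of the mean-zero parts of the $\omega_j(a_0)$. Then $B_{a_0}g=0$, contrary to regularity. So there are smooth $\gamma_j$ with $B_{a_0}^*\gamma_j=J_{a_0}\Phi_j$.

Set $R''_ae=R'_ae+\sum_j\langle e,\omega_j(a)\rangle\gamma_j$. Then $B_a^*R''_a=I-Q_a$, where
\[
Q_ae=\sum_j\langle e,\omega_j(a)\rangle\bigl(J_a\Phi_j-B_a^*\gamma_j\bigr).
\]
The functions in parentheses vanish at $b=0$ and are $O(|b|_p)$ in $L^2$. Their $C^s$ norms are at most $C_s(1+|b|_{s+p})$. For small $\kappa$ it follows that
\[
\|Q_a\|_{L^2\to L^2}\le\tfrac12,\qquad|Q_ae|_s\le C_s(1+|b|_{s+p})\|e\|_{L^2}.
\]
Hence $(I-Q_a)^{-1}=I+Q_a(I-Q_a)^{-1}$ is tame. Take $R_a=R''_a(I-Q_a)^{-1}$.
\end{proof}

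In view of \eqref{eq:DT} and \eqref{eq:prolong}, this solves the linearized equation with a perturbation $c$ that is a distribution on $\Gamma$. We now replace the distribution by a thin smooth layer.

There is a continuous rapidly decreasing function on $[1,\infty)$ with integral one and all higher moments zero \cite[Chapter VI, Section 3.2]{Stein}. Averaging its dilations against a smooth bump supported in $(1,2)$ gives a Schwartz function $\psi$, supported in $[1,\infty)$, with the same moments. Let $\zeta$ be a smooth cutoff equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For small $\eps$ put
\[
\psi_\eps(t)=\eps^{-1}\psi(t/\eps)\,\zeta(t/\eps^{2/3}).
\]
This function is supported in $[\eps,\eps^{2/3}]$. Its moments differ from those of the Dirac mass by less than any power of $\eps$, and $\int|\psi_\eps|t^{s-1}\dt\le C_s\eps^{s-1}$. Taylor's formula with integral remainder therefore gives, for smooth $q$ and $s\ge1$,
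\begin{equation}\label{eq:moments}
\Bigl|\int\psi_\eps q\dt-q(0)\Bigr|\le C_s\eps^{s-1}\sum_{j\le s}\int_0^{\eps^{2/3}}|q^{(j)}|\dt .
\end{equation}

\begin{lemma}\label{lem:step}
Let $a$ satisfy \eqref{eq:nbhd}, and let $h\in X$ satisfy $|h-h_0|_p\le1$. Put $\delta=\|h-T(a)\|_{L^2}$ and $Z_s=1+|b|_s+|h|_s$. Suppose that $0<\eps\le\kappa$, that $a=1$ for $t\le\eps^{2/3}$, and that $\eps^{-p}\delta\le\kappa$. Then there is a smooth $c$, supported in $\{\eps\le t\le\eps^{2/3}\}$, such that $a+c\in\A$ and
\begin{align}
|c|_j&\le C_j\eps^{-j-p}\delta&&\text{for all }j\ge0,\label{eq:cost}\\
\|h-T(a+c)\|_{L^2}&\le C\eps^{-2p}\delta^2+C_s\eps^{s-p}Z_s&&\text{for all }s\ge p.\label{eq:gain}
\end{align}
\end{lemma}

\begin{proof}
Let $e=h-T(a)$, so that $|e|_s\le C_sZ_{s+p}$. Let $\mathsf S_\eps$ be the spectral projection of $-\Delta_\Gamma$ onto $[0,\eps^{-2}]$. By Sobolev embedding,
\[
|\mathsf S_\eps f|_j\le C_j\eps^{-j-d}\|f\|_{L^2},\qquad|\mathsf S_\eps f|_j\le C_j|f|_{j+d},\qquad|f-\mathsf S_\eps f|_j\le C_{j,s}\eps^s|f|_{j+s+d}.
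\]
Put $\gamma=\mathsf S_\eps R_a\mathsf S_\eps e$. The operator $B_a^*$ is uniformly bounded from $C^{K+1}$ to $L^2$. After increasing $p$, Lemma \ref{lem:right} gives
\begin{equation}\label{eq:gamma}
|\gamma|_j\le C_j\eps^{-j-p}\delta,\qquad|\gamma|_s\le C_sZ_{s+p},\qquad\|B_a^*\gamma-e\|_{L^2}\le C_s\eps^sZ_{s+p}.
\end{equation}
Write the volume element as $\vartheta(x,t)\dx\dt$, and define
\[
c=-\sum_{k,l}2^{1-k}\Delta^{k-1}\Bigl[\vartheta^{-1}\gamma_{k,l}(x)\,(-\p_t)^l\psi_\eps(t)\Bigr].
\]
The first bound in \eqref{eq:gamma} implies \eqref{eq:cost}, with a larger $p$.

Let $g\in X$ with $\|g\|_{L^2}=1$, and let $\phi$ be its Neumann solution. Then $\|\nabla\phi\|_{L^2(\Omega)}\le C$. Since $a=1$ for $t\le\eps^{2/3}$, we may integrate by parts in \eqref{eq:DT} and use \eqref{eq:prolong} to get
\[
\langle DT(a)c,g\rangle=\int\psi_\eps q\dt,\qquad q(t)=\sum_{k,l}\int_\Gamma\gamma_{k,l}(x)\,\p_t^lP_k(x,t)\dx .
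\]
Note that $q(0)=\langle B_a^*\gamma,g\rangle$.

For $t\le\eps^{2/3}$, the field $\nabla\phi$ has zero divergence and zero curl. Hence $\p_t\nabla\phi$ is a fixed first-order tangential operator applied to $\nabla\phi$. In $q^{(j)}(t)$ we use this to make all derivatives of $\nabla\phi$ tangential, and we then remove them by integrating by parts on $\Gamma$. What multiplies $\nabla\phi$ is a sum of products of a derivative of $\gamma$ and a derivative of $\nabla u$, of total order at most $j+2K$, with fixed smooth coefficients. By \eqref{eq:gamma}, the bound on $\nabla u$, and interpolation,
\[
|q^{(j)}(t)|\le C_sZ_{s+p}\|\nabla\phi(\cdot,t)\|_{L^2(\Gamma)}\qquad(j\le s),
\]
again with a larger $p$. The right side has integral in $t$ at most $C_sZ_{s+p}$. Apply \eqref{eq:moments}, take the supremum over $g$, and use the last bound in \eqref{eq:gamma}. This yields
\begin{equation}\label{eq:linerr}
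\|DT(a)c-e\|_{L^2}\le C_s\eps^{s-1}Z_{s+p}.
\end{equation}

Since $|c|_0\le C\kappa$, we have $a+c\ge\frac12\min a_0$ for small $\kappa$. Let $\chi'$ solve \eqref{eq:neumann} for $a+c$, and let $\dot\chi$ be the derivative of $\chi$ in the direction $c$. The energy estimate gives $\|\nabla(\chi'-\chi)\|_{L^2}\le C|c|_0$, and
\[
\int_\Omega a\nabla(\chi'-\chi-\dot\chi):\nabla\varphi=-\int_\Omega c\,\nabla(\chi'-\chi):\nabla\varphi\qquad\text{for all }\varphi .
\]
Thus $\|T(a+c)-T(a)-DT(a)c\|_{L^2}\le C|c|_0^2$. Combining this with \eqref{eq:cost} and \eqref{eq:linerr}, shifting $s$ and increasing $p$ once more, we obtain \eqref{eq:gain}.
\end{proof}

\subsection{The Iteration}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
By Lemma \ref{lem:regular}, it suffices to attain every $h$ in a neighborhood of $h_0=T(a_0)$, for each regular $a_0$. The union of these neighborhoods is then the set $U_\Omega$.

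Fix $p$ and $\kappa$ from Lemma \ref{lem:step}. Let $\eps_0$ be small, with $a_0=1$ for $t\le\eps_0^{2/3}$, and put $\eps_{\nu+1}=\eps_\nu^{3/2}$. Suppose that
\[
|h-h_0|_{27p}<1,\qquad\|h-h_0\|_{L^2}<\eps_0^{5p}.
\]
Starting from $a_0$, let $a_{\nu+1}=a_\nu+c_\nu$, where $c_\nu$ is given by Lemma \ref{lem:step} with $\eps=\eps_\nu$. Put $\delta_\nu=\|h-T(a_\nu)\|_{L^2}$. We show by induction that the lemma applies at each step and that $\delta_\nu\le\eps_\nu^{5p}$.

Assume this bound up to the index $\nu$. The earlier layers are supported in $t\ge\eps_{\nu-1}=\eps_\nu^{2/3}$, so $a_\nu=1$ for $t\le\eps_\nu^{2/3}$. By \eqref{eq:cost}, $|c_k|_j\le C_j\eps_k^{4p-j}$ for $k<\nu$. Summing,
\[
|a_\nu-a_0|_p\le C\eps_0^{3p}\le\kappa,\qquad|a_\nu-a_0|_s\le C_s\eps_\nu^{-2s/3}.
\]
Also $\eps_\nu^{-p}\delta_\nu\le\kappa$. So the lemma applies, and for every $s\ge p$,
\begin{equation}\label{eq:rec}
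\delta_{\nu+1}\le C\eps_\nu^{-2p}\delta_\nu^2+C_s(1+|h|_s)\,\eps_\nu^{s/3-p}.
\end{equation}
Taking $s=27p$ gives $\delta_{\nu+1}\le C\eps_\nu^{8p}$, where $C$ is independent of $h$, $\nu$ and $\eps_0$. For small $\eps_0$ this is at most $\eps_\nu^{15p/2}=\eps_{\nu+1}^{5p}$, which closes the induction.

Now suppose that $\delta_\nu=O(\eps_\nu^\mu)$ for some $\mu\ge5p$. Using \eqref{eq:rec} with $s$ large gives $\delta_{\nu+1}=O(\eps_\nu^{2\mu-2p})=O(\eps_{\nu+1}^{\mu'})$, where $\mu'-4p=\frac43(\mu-4p)$. Repeating the argument, we find that $\delta_\nu=O(\eps_\nu^\mu)$ for every $\mu$. By \eqref{eq:cost}, the sequence $a_\nu$ converges in $C^\infty(\overline\Omega)$. Its limit $a$ is positive and satisfies $T(a)=h$. Each $a_\nu$ equals $1$ near $\Gamma$, so $a-1$ vanishes there to infinite order.
\end{proof}

\section{Proofs of the Main Theorems}\label{app:C}

\begin{proof}[Proof of Theorem \ref{thm:main}]
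\emph{(i) implies (ii).} Let $b$ be the coefficient in (i). The normal flux $b\,\p_nu$ is continuous across $\Sigma$, and so is $\nabla u$. Since $b$ jumps at every point, $\p_nu=0$ on $\Sigma$. Thus $\chi$ solves \eqref{eq:neumann} in each region.

Suppose that some $\xi\ne0$ is orthogonal to all periods of a region $\Omega_j$. Then $w=\xi\cdot u$ has a single-valued branch in $\Omega_j$. Testing its equation with itself shows that $w$ is constant there. In any adjacent region, $w$ has the Cauchy data of a constant on the common boundary. The coefficient is smooth up to that boundary, so unique continuation gives $\nabla w=0$ in the adjacent region too. By connectedness, $\nabla w=0$ on $\Td$. This contradicts $\int_{\Td}\nabla w=\xi$.

\emph{(ii) implies (iii).} By Section \ref{sec:M}, condition (ii) forces $d\ge3$. Each $\p\Omega_j$ is a union of components of $\Sigma$. Restriction to $\p\Omega_j$, modulo constants, is therefore a continuous open map on $C^\infty(\Sigma;\Rd)$, and the preimage of $U_{\Omega_j}$ is open and dense. Choose $h$ in the intersection of these finitely many preimages.

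Proposition \ref{prop:exact} gives a coefficient on each region whose insulated corrector, after a constant is added, has trace $h$. These coefficients agree with $1$ to infinite order on $\Sigma$, so they form a positive $a\in C^\infty(\Td)$. The correctors have the same trace from both sides, so they form a function $\chi\in H^1(\Td;\Rd)$, from which we subtract its mean. For every $\varphi\in H^1(\Td;\Rd)$,
\[
\int_{\Td}a_\rho\nabla u:\nabla\varphi=\sum_j\rho_j\int_{\Omega_j}a\nabla u:\nabla\varphi=0 .
\]
Hence $G(a_\rho)=\chi$ for all $\rho$, and the formula for $F(a_\rho)$ follows. Taking all $\rho_j=1$ shows that $\chi=G(a)$, which is smooth by elliptic regularity.

\emph{(iii) implies (i).} Take the $\rho_j$ distinct.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tensor}]
Rational directions are dense. So every positive definite matrix is interior to the convex cone generated by finitely many matrices $\ell\otimes\ell/|\ell|^2$ with $\ell\in\mathbb Z^d\setminus\{0\}$. By compactness, one finite list $\ell_1,\dots,\ell_m$ serves for all of $\mathcal K$. There is $\eta>0$ such that $\mathcal K$ stays in the interior of the cone when each generator is moved by less than $\eta$.

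Take the interlaced frames $\Omega_1,\dots,\Omega_m$ of Section \ref{sec:M}, with exterior $\Omega_0$. Then $\Sigma=\p\Omega_0$ is the disjoint union of $\p\Omega_1,\dots,\p\Omega_m$. The functions on $\Sigma$ whose class lies in $U_{\Omega_0}$ form a nonempty open set, which contains a product of nonempty open subsets of the spaces $C^\infty(\p\Omega_j;\Rd)$. Apply Proposition \ref{prop:approx} in each $\Omega_j$, $j\ge1$, with the period $\ell_j$. We obtain coefficients whose insulated correctors, after constants are added, have traces that together form an element of $U_{\Omega_0}$. Proposition \ref{prop:exact} matches these traces exactly from $\Omega_0$. Gluing as above gives a smooth $a$ satisfying \eqref{eq:main}.

Write $F_j=F_{\Omega_j}(a)$. By the choice of $\eta$, the set $\mathcal K$ is interior to the cone generated by $F_1,\dots,F_m$. So there is $\sigma>0$ such that every $B\in\mathcal K$ can be written as
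\[
B=\sigma\sum_{j=0}^mF_j+\sum_{j=1}^m\lambda_jF_j,\qquad\lambda_j\ge0 .
\]
Taking traces bounds the $\lambda_j$ uniformly in $B$. Put $\rho_0=\sigma$ and $\rho_j=\sigma+\lambda_j$. Then $F(a_\rho)=B$ and $G(a_\rho)=G(a)$. The coefficients $a_\rho$ obtained in this way form the required set $\mathcal M$.
\end{proof}

\end{document}
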